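\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{fact}{Fact}

\title{Randomized Block Updates for \\ Internal and Swap Regret in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kinds of regret are standard in online learning with $N$ actions, and they have had very different computational costs. External regret can be minimized in $O(N)$ time per round with full information, and in $O(\log N)$ time with bandit feedback. For internal and swap regret, the algorithms with the best rates compute the stationary distribution of an $N\times N$ matrix in every round. We close this gap up to polylogarithmic factors. Our method, anchored randomized block Hedge (ARBH), updates one random row of the matrix per round. It chooses the row by a short random walk from an old stationary distribution. With full information and an adaptive adversary, ARBH has the optimal swap regret $O(\sqrt{NT\log N})$, or internal regret $O(\sqrt{T\log N})$, in $\tO(N)$ time per round. With bandit feedback it has swap regret $O(N\sqrt{T\log N})$. The time per round is then polylogarithmic against an oblivious adversary and in self-play, and $\tO(\sqrt N)$ against an adaptive adversary.
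\end{abstract}

\section{Introduction}
Many problems in learning and game theory call for a sequence of actions $a_1,\dots,a_T\in[N]$ that controls the regret
\begin{align}\label{eq:regret}
R(\phi)=\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\phi(a_t))\big]
\end{align}
for every map $\phi:[N]\to[N]$ in a given class. Here $\ell_t\in[0,1]^N$ is a loss vector chosen by an adversary. After round $t$ the learner sees either $\ell_t$ (full information) or only $\ell_t(a_t)$ (bandit feedback). Constant maps give external regret. Let $R_k$ be the maximum of \eqref{eq:regret} over the maps that move at most $k$ actions. Then $R_1$ is the internal regret and $R_N$ is the swap regret. These stronger notions underlie calibrated forecasting, and players who minimize them approach the set of correlated equilibria~\cite{fv97,hm00,bm07}.

External regret is cheap to minimize. A round of Hedge~\cite{fs97} takes $O(N)$ time, which is the time needed to read $\ell_t$. A round of Exp3~\cite{acfs02} takes $O(\log N)$ time if the weights are kept in a binary tree.

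For the stronger notions, the rates are well studied. With full information, one can achieve $R_1=O(\sqrt{T\log N})$~\cite{sl05} and $R_N=O(\sqrt{NT\log N})$~\cite{bm07}, and the latter bound cannot be improved in general~\cite{ito20}. With bandit feedback, one can achieve swap regret $\tO(N\sqrt T)$~\cite{stoltz05,ito20,jlwy21}. All these algorithms find the stationary distribution of a dense $N$-state Markov chain in every round. This takes $O(N^3)$ time by elimination, and $\tO(N^2)$ time with the fastest solvers~\cite{c16,c18}. Throughout, $\tO$ hides factors polylogarithmic in $N$, $T$ and the inverse failure probability.

Several authors have tried to lower this cost. Greenwald, Li and Schudy~\cite{gls08} reach $O(N^2)$ time per round at the price of a worse rate, and study the trade-off between the two. Mohri and Yang~\cite{my17} keep the rate and use $O(N^2\log T)$ time when the chain contracts quickly. The recent reductions of~\cite{ddfg24,pr24} need no fixed point, but they use exponentially many rounds in $1/\epsilon$ to reach average regret $\epsilon$. To our knowledge, it has remained open whether the rates above can be attained in subquadratic time per round, and in particular at the cost of Hedge and Exp3.

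We answer this question using the design of online randomized block coordinate descent (ORBCD), due to Wang and Banerjee~\cite{wb14}. That method updates one random block per round. Its variance-reduced form also keeps an exactly computed anchor, refreshes it once per epoch, and spreads the work of the refresh over the epoch. We take the blocks to be the rows of the transition matrix, and the anchor to be an old stationary distribution. The resulting method is called anchored randomized block Hedge (ARBH).

With full information and an adaptive adversary, ARBH has $\E R_k=O(\sqrt{kT\log N})$ and uses $\tO(N)$ time in every round. With bandit feedback, it has $\E R_k=O(\sqrt{kNT\log N})$ and uses $\tO(1)$ amortized time per round against an oblivious adversary. The time per round thus falls by factors of about $N$ and $N^2$. The regret bounds also hold with high probability, and the bandit result applies in self-play. For bandit feedback against a fully adaptive adversary we do not reach polylogarithmic time: we reduce $\tO(N^2)$ to $\tO(\sqrt N)$.

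Section~\ref{sec:related} recalls the two families of methods that we build on. Section~\ref{sec:arbh} describes ARBH, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
We recall the standard reduction for swap regret and then ORBCD. Distributions are row vectors, and $\tv(p,q)=\frac12\|p-q\|_1$.

\subsection{Swap Regret and Stationary Distributions}
Blum and Mansour~\cite{bm07} run one copy of Hedge in each row of a stochastic matrix $P_t$. They play from a distribution $p_t$ and update by
\begin{align}\label{eq:bm}
p_t=p_tP_t~,\qquad P_{t+1}(i,j)\propto P_t(i,j)\,e^{-\eta\,p_t(i)\ell_t(j)}~.
\end{align}
If the first equation is solved only approximately, the swap regret of the distributions $p_t$ is at most
\begin{align}\label{eq:bmbound}
\frac{N\ln N}{\eta}+\frac{\eta T}{2}+\sum_{t=1}^T\tv(p_t,p_tP_t)~.
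\end{align}
Both parts of \eqref{eq:bm} involve all $N^2$ entries. Ito~\cite{ito20}, whose reduction is the closest to ours, draws a row $i_t\sim p_t$, plays from that row, and updates only that row. This leaves the fixed point as the bottleneck. Hazan and Kale~\cite{hk07} showed that minimizing such regrets is polynomial-time equivalent to finding approximate fixed points. Their equivalence does not require a new fixed point in each round.

There are two natural shortcuts. The first reuses one stationary distribution for $m$ rounds, in the spirit of the trade-off in~\cite{gls08}. Stationary distributions are stable under small relative changes of the entries~\cite{oc93,cp20}, so the last term of \eqref{eq:bmbound} is $O(m\eta T)$. After tuning $\eta$, the bound grows by a factor $\sqrt m$. The second averages the first $K$ iterates of the chain from an arbitrary start, a classical device that is used for regret minimization in~\cite{zafs24}. The last term is then at most $T/K$, so $K$ has to grow like $\sqrt T$.

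The regret matching procedure of Hart and Mas-Colell~\cite{hm00} avoids fixed points by taking one step of a chain per round. Its guarantee concerns opponents who also change their play slowly, and does not cover arbitrary losses.

\subsection{Online Randomized Block Coordinate Descent}
For a loss $f_t$ and a block separable regularizer $\sum_j g_j$, ORBCD~\cite{wb14} draws a block $j$ and changes only that block:
\begin{align}
x_j^{t+1}=\argmin_{x_j}~\ip{\nabla_jf_t(x^t)}{x_j}+g_j(x_j)+\frac{1}{2\eta}\|x_j-x_j^t\|_2^2~.
\end{align}
For an average $f$ of functions $f_i$, the partial gradient is replaced, following SVRG~\cite{jz13}, by
\begin{align}\label{eq:vr}
\nabla_jf_i(x^t)-\nabla_jf_i(\tilde x)+\nabla_jf(\tilde x)~,
\end{align}
where $i$ is random and the anchor $\tilde x$ changes once per epoch. The error of \eqref{eq:vr} scales with the distance from $x^t$ to the anchor. The exact gradient at $\tilde x$ can be assembled in pieces during the epoch.

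We use this design, but none of the theorems of~\cite{wb14}. Our anchor reduces the bias of a short walk, where \eqref{eq:vr} reduces a variance. A walk started at the anchor has error $O(1/K)$ times the distance from the anchor to the current stationary distribution. The errors of the two shortcuts therefore multiply, giving $O(m\eta T/K)$ in total. With $K=m$ the regret changes only by a constant factor, while the cost of a fixed point is divided by $m$.

\section{Anchored Randomized Block Hedge}\label{sec:arbh}
Let $N,T\geq2$ be known. The rounds are divided into consecutive batches $I_1,\dots,I_S$ of length $B$, the last of which may be shorter. An epoch consists of $m$ batches. For matrices, $\circ$ is the entrywise product, $\ip{\cdot}{\cdot}$ is the entrywise inner product, and $\one$ is the all-ones matrix. When $t$ and $s$ occur in the same expression, $s$ is the batch containing round $t$.

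\begin{asm}\label{asm:adv}
The adversary fixes the losses of a batch when the batch begins. It may use everything that happened earlier, including the earlier random choices of the learner.
\end{asm}
For $B=1$ this is the usual adaptive adversary. An oblivious adversary satisfies the assumption for every $B$.

\begin{asm}\label{asm:cost}
An arithmetic operation, an exponential, a memory access and a uniform random draw each take unit time. Times per round exclude an initialization of cost $O(N^2)$.
\end{asm}

ARBH maintains a positive $N\times N$ matrix $W_s$, which defines
\begin{align}\label{eq:PQ}
P_s(i,j)=\frac{W_s(i,j)}{\sum_{j'}W_s(i,j')}~,\qquad Q_s=\Big(1-\frac1T\Big)P_s+\frac{1}{NT}\one~.
\end{align}
Let $\pi_s$ be the stationary distribution of $Q_s$. Initially $W_1(i,i)=N^2$ and $W_1(i,j)=1$ for $j\ne i$, so $\pi_1$ is uniform. A prior that favors the identity, as in~\cite{lsz25}, lets us treat all $k$ together. Define $c(\phi)=-\sum_i\ln P_1(i,\phi(i))$. If $\phi$ moves exactly $k$ actions, then $c(\phi)=N\ln(1+\frac{N-1}{N^2})+2k\ln N$. Hence
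\begin{align}\label{eq:prior}
\sum_\phi e^{-c(\phi)}=1~,\qquad c(\phi)\le c_k:=1+2k\ln N\quad\text{if $\phi$ moves at most $k$ actions}~.
\end{align}

Anchors are computed with the following special case of the nearly linear time algorithm for stationary distributions.

\begin{fact}[Cohen et al.~\cite{c18}, with the reductions of~\cite{c16}]\label{fact:solver}
Let $Q$ be an $N\times N$ stochastic matrix with entries at least $\theta>0$ and stationary distribution $\pi$, and let $\varepsilon\in(0,\frac12)$. There is a randomized algorithm that runs in time $N^2\log^{O(1)}(N/(\theta\varepsilon))$ and, with probability at least $\frac12$, returns a distribution $p$ with $\|p-\pi\|_1\le\varepsilon$.
\end{fact}

Fix $\zeta\in(0,1)$, by default $\zeta=1/T$. For every distribution $p$, \eqref{eq:PQ} gives $(p-\pi_s)Q_s=(1-\frac1T)(p-\pi_s)P_s$. Consequently
\[
\tfrac1T\|p-\pi_s\|_1\le\|p-pQ_s\|_1\le2\|p-\pi_s\|_1~.
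\]
The routine $\textsc{Stat}(Q_s)$ makes $\lceil\log_2(T/\zeta)\rceil$ independent runs of this algorithm with $\theta=1/(NT)$ and $\varepsilon=T^{-2}$. It returns the distribution with the smallest $\|p-pQ_s\|_1$. With probability at least $1-\zeta/T$, the output satisfies $\tv(p,\pi_s)\le1/T$, and we then say that the call succeeds. Let $\kappa\geq1$ be an integer such that a call takes time at most $\kappa^2N^2$. By Fact~\ref{fact:solver}, we can take $\kappa=\tO(1)$.

\begin{algorithm}[tb]
\caption{Anchored Randomized Block Hedge}
\label{alg:arbh}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step size $\eta$, batch length $B$, walk length $K$, epoch length $m$
\STATE set $W_1$ as above, and let the anchor $\mu$ be uniform
\FOR{$s=1$ to $S$}
\IF{$m$ divides $s-1$}
\STATE if $s>1$, replace $\mu$ by the output of the background job
\STATE start a new background job $\textsc{Stat}(Q_s)$
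\ENDIF
\STATE draw $i\sim\mu$, and draw $U$ uniformly from $\{0,\dots,K-1\}$
\STATE repeat $U$ times: replace $i$ by a draw from $Q_s(i,\cdot)$
\FOR{$t\in I_s$}
\STATE set $i_t=i$, play $a_t\sim Q_s(i_t,\cdot)$, and set $i=a_t$
\STATE form the sparse matrix $G_t$ by \eqref{eq:Gfull} or \eqref{eq:Gbandit}
\ENDFOR
\STATE $W_{s+1}(i,j)=W_s(i,j)e^{-\eta H_s(i,j)}$, where $H_s=\sum_{t\in I_s}G_t$
\STATE carry out a $1/m$ share of the background job
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:arbh} states the method. It draws actions without ever forming their distribution explicitly. Write $\mu_s$ for the anchor used in batch $s$. There are at most $T$ calls of \textsc{Stat}, so all succeed with probability at least $1-\zeta$. In that case, for each $s$,
\begin{align}\label{eq:lag}
\tv(\mu_s,\pi_{\sigma(s)})\le\frac1T\qquad\text{for some $\sigma(s)$ with}\quad s-2m<\sigma(s)\le s~.
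\end{align}

\subsection{ARBH for Full Information}
With full information, the selected row receives the whole loss vector:
\begin{align}\label{eq:Gfull}
G_t(i,j)=\begin{cases}\ell_t(j)&\text{if }i=i_t~,\\0&\text{otherwise}~.\end{cases}
\end{align}
We use
\begin{align}\label{eq:parfull}
B=1~,\qquad K=m=\kappa N~.
\end{align}
The row update, the walk and the share of the background job then each take $\tO(N)$ time. The step size $\eta=\sqrt{c_k/T}$ gives $\E R_k=O(\sqrt{kT\log N})$.

\subsection{ARBH for Bandit Feedback}
With bandit feedback, a round changes one entry of one row. We use the implicit exploration estimator analyzed by Neu~\cite{neu15}:
\begin{align}\label{eq:Gbandit}
G_t(i,j)=\begin{cases}\dfrac{\ell_t(a_t)}{Q_s(i_t,a_t)+\eta}&\text{if }(i,j)=(i_t,a_t)~,\\[2mm]0&\text{otherwise}~.\end{cases}
\end{align}
It requires only a transition probability, and not the marginal probability of $a_t$. For $1\le B\le N$ we use
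\begin{align}\label{eq:parbandit}
K=\kappa\lceil\sqrt{NB}\,\rceil~,\qquad m=\lfloor NK/B\rfloor~.
\end{align}
Freezing the matrix for up to $N$ rounds does not change the order of the regret, as is known for Exp3 with delays~\cite{cgmm16}. One walk can thus serve a whole batch, and the amortized time per round is $\tO(\sqrt{N/B})$. The step size $\eta=\sqrt{c_k/(NT)}$ gives $\E R_k=O(\sqrt{kNT\log N})$.

\subsection{ARBH in Games}
Consider a game with $n$ players, $N$ actions each, and losses in $[0,1]$. A distribution over action profiles is an $\epsilon$-correlated equilibrium if no player can lower its expected loss by more than $\epsilon$ by applying a map $\phi$ to its own action. Let every player run the bandit version with $B=N$. No player reacts to feedback within a batch, so Assumption~\ref{asm:adv} holds for each of them. The players reach an $\epsilon$-correlated equilibrium with $\tO(N^2/\epsilon^2)$ work each. For comparison, solving a fixed point in each round costs $\tO(N^4/\epsilon^2)$ per player with the bandit algorithms cited above, and $\tO(N^3/\epsilon^2)$ with \eqref{eq:bm}.

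\section{The Regret and the Running Time}\label{sec:theory}
We split the regret as $R(\phi)=A(\phi)+D(\phi)$, where
\begin{align}
A(\phi)=\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\phi(i_t))\big]~,\qquad
D(\phi)=\sum_{t=1}^T\big[\ell_t(\phi(i_t))-\ell_t(\phi(a_t))\big]~.
\end{align}
The first term is the total external regret of the rows. The second would have mean zero if $i_t$ were exactly stationary. Our first lemma bounds it in terms of the distance traveled by the stationary distribution,
\begin{align}
\Lambda=\sum_{s=1}^{S}\tv(\pi_s,\pi_{s+1})~.
\end{align}

Two families of $\sigma$-fields are used. The field $\cF_s$ contains everything before the walk of batch $s$, including $Q_s$, $\mu_s$ and the losses of the batch. The field $\cH_t$ contains everything before the draw of $a_t$, including $i_t$ and $\ell_t$. Given $\cH_t$, the action $a_t$ has law $Q_s(i_t,\cdot)$.

\begin{lem}\label{lem:walk}
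Let Assumption~\ref{asm:adv} hold and let $\lambda>0$. With probability at least $1-e^{-\lambda}-\zeta$, every $\phi$ satisfies
\begin{align}\label{eq:walk}
D(\phi)\le2+\frac{4Bm}{K}\Lambda+\sqrt{2BT(c(\phi)+\lambda)}~.
\end{align}
If the anchors are arbitrary, the same statement holds with $T/K$ in place of the first two terms.
\end{lem}
\begin{proof}
Condition on $\cF_s$ and define $p^b=\frac1K\sum_{u=0}^{K-1}\mu_sQ_s^{u+b}$. In the $b$-th round of the batch, $i_t$ has law $p^{b-1}$ and $a_t$ has law $p^b$. The difference telescopes:
\[
p^b-p^{b-1}=\frac1K\big(\mu_sQ_s^K-\mu_s\big)Q_s^{b-1}~.
\]
A stochastic matrix does not increase the $\ell_1$ norm of a row vector. Since $\pi_sQ_s=\pi_s$, this also gives $\tv(\mu_sQ_s^K,\pi_s)\le\tv(\mu_s,\pi_s)$. By the triangle inequality,
\begin{align}\label{eq:residual}
\tv(p^{b-1},p^b)\le\frac1K\tv(\mu_sQ_s^K,\mu_s)\le\frac1K\min\{1,\,2\,\tv(\mu_s,\pi_s)\}=:r_s~.
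\end{align}

Let $D_s(\phi)$ be the contribution of batch $s$ to $D(\phi)$. For $t\in I_s$, the function $\ell_t(\phi(\cdot))$ is $\cF_s$-measurable and takes values in $[0,1]$. Hence $\E[D_s(\phi)\mid\cF_s]\le|I_s|r_s$. Moreover, $|D_s(\phi)|\le|I_s|$ and $\sum_s|I_s|^2\le BT$. The Azuma--Hoeffding inequality yields
\[
\Pr\Big(D(\phi)>\sum_s|I_s|r_s+\sqrt{2BT(c(\phi)+\lambda)}\Big)\le e^{-c(\phi)-\lambda}~.
\]
By \eqref{eq:prior}, these probabilities sum over $\phi$ to at most $e^{-\lambda}$.

It remains to bound $\sum_s|I_s|r_s$. It is always at most $T/K$. When \eqref{eq:lag} holds, we have
\[
\tv(\mu_s,\pi_s)\le\frac1T+\sum_{u=\sigma(s)}^{s-1}\tv(\pi_u,\pi_{u+1})~.
\]
Each index $u$ appears on the right for at most $2m$ values of $s$. Therefore $\sum_s|I_s|r_s\le\frac2K(1+2Bm\Lambda)$, and \eqref{eq:walk} follows.
\end{proof}

To bound $\Lambda$ we use spanning trees. A rooted tree on $[N]$ has all its edges directed toward the root, so every vertex other than the root has exactly one outgoing edge.

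\begin{fact}[Markov chain tree theorem, see~\cite{at89}]\label{fact:tree}
Let $Q$ be a positive stochastic matrix. Draw a rooted spanning tree $\cT$ of the complete directed graph on $[N]$ with probability proportional to $\prod_{(i,j)\in\cT}Q(i,j)$. Then the law of the root is the stationary distribution of $Q$.
\end{fact}

Let $\nu_s$ be this distribution on trees for $Q_s$, and let $\tau_s(i,j)=\nu_s\big((i,j)\in\cT\big)$. The matrix $\tau_s$ is nonnegative and is determined by $Q_s$. Each of its rows sums to at most one. It is used only in the analysis.

\begin{lem}\label{lem:drift}
For both kinds of feedback,
\begin{align}
\Lambda\le\eta\sum_{t=1}^T\ip{P_s+\tau_s}{G_t}~.
\end{align}
\end{lem}
\begin{proof}
Fix $s$. Put $x=\eta H_s\geq0$, $\beta_i=\sum_jP_s(i,j)x(i,j)$ and $\beta=\sum_i\beta_i$. The normalizer $Z_i=\sum_jP_s(i,j)e^{-x(i,j)}$ is at most one, and it is at least $e^{-\beta_i}$ by Jensen's inequality. Thus
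\[
\frac{P_{s+1}(i,j)}{P_s(i,j)}=\frac{e^{-x(i,j)}}{Z_i}\in\big[e^{-x(i,j)},e^{\beta_i}\big]~.
\]
By \eqref{eq:PQ}, the ratio $Q_{s+1}(i,j)/Q_s(i,j)$ is a convex combination of this ratio and $1$, so it lies in the same interval.

For a tree $\cT$, let $\rho(\cT)$ be the product of $Q_{s+1}(i,j)/Q_s(i,j)$ over its edges, and let $x(\cT)$ be the sum of $x(i,j)$ over its edges. A tree uses at most one entry of each row, so $e^{-x(\cT)}\le\rho(\cT)\le e^\beta$. It follows that
\[
\frac{\nu_{s+1}(\cT)}{\nu_s(\cT)}=\frac{\rho(\cT)}{\E_{\nu_s}\rho}\ge e^{-\beta-x(\cT)}\ge1-\beta-x(\cT)~.
\]
Passing from a tree to its root cannot increase total variation. By Fact~\ref{fact:tree},
\[
\tv(\pi_s,\pi_{s+1})\le\E_{\nu_s}\Big(1-\frac{\nu_{s+1}(\cT)}{\nu_s(\cT)}\Big)_+\le\beta+\E_{\nu_s}x(\cT)=\eta\ip{P_s+\tau_s}{H_s}~.
\]
Now sum over $s$.
\end{proof}

Chen and Peng~\cite{cp20} also derive stability from the tree theorem, charging each row its largest relative change. That is enough for full information. Under \eqref{eq:Gbandit}, the largest relative change can have mean of order $N\eta$ per round. The weights $\tau_s$ reduce the charge to $O(\eta)$, which is what allows an anchor to last for $N^2$ rounds.

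The next lemma is the standard Hedge bound, summed over the rows. Let $E_\phi$ be the matrix with ones at the entries $(i,\phi(i))$ and zeros elsewhere.

\begin{lem}\label{lem:hedge}
For every $\phi$,
\begin{align}
\sum_{t=1}^T\ip{P_s-E_\phi}{G_t}\le\frac{c(\phi)}{\eta}+\frac\eta2\sum_{s=1}^S\ip{P_s}{H_s\circ H_s}~.
\end{align}
\end{lem}
\begin{proof}
Let $w_s(i)=\sum_jW_s(i,j)$. Since $e^{-x}\le1-x+x^2/2$ for $x\geq0$, and $\ln z\le z-1$,
\[
\ln\frac{w_{s+1}(i)}{w_s(i)}\le\sum_jP_s(i,j)\Big(-\eta H_s(i,j)+\frac{\eta^2}{2}H_s(i,j)^2\Big)~.
\]
Keeping only the term $j=\phi(i)$ of $w_{S+1}(i)$ gives
\[
\ln\frac{w_{S+1}(i)}{w_1(i)}\ge\ln P_1(i,\phi(i))-\eta\sum_sH_s(i,\phi(i))~.
\]
Sum the first inequality over $s$, compare it with the second, and sum over $i$.
\end{proof}

\begin{lem}\label{lem:time}
Under Assumption~\ref{asm:cost}, a batch takes time $O\big((K+B)\log N+\kappa^2N^2/m\big)$ with bandit feedback. With full information and $B=1$, it takes an additional $O(N)$.
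\end{lem}
\begin{proof}
Store the anchor and each row of $W_s$ in a binary tree of partial sums. A draw from $\mu_s$ or $Q_s(i,\cdot)$ then takes $O(\log N)$ time, and a batch makes at most $K+B$ such draws. A bandit update changes at most $B$ entries, each in $O(\log N)$ time. A full information update rebuilds one tree in $O(N)$ time.

The background job works on a second copy of $W$. It first applies the logged updates of the preceding epoch, so that the copy equals $W$ at the start of the current epoch. This costs no more than $m$ batch updates. It then forms $Q$, calls \textsc{Stat}, and builds the tree of the new anchor, in time $O(\kappa^2N^2)$. This work is divided evenly among the $m$ batches of the epoch.
\end{proof}

\subsection{Full Information}
\begin{thm}\label{thm:full}
Run ARBH with \eqref{eq:Gfull}, \eqref{eq:parfull} and any $\eta>0$ against an adaptive adversary. Every round takes time $O(\kappa N\log N)=\tO(N)$. For $\delta\in(0,1)$, with probability at least $1-\delta-\zeta$, every $\phi$ satisfies
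\begin{align}\label{eq:thmfull}
R(\phi)\le\frac{2c(\phi)+2\ln(2/\delta)}{\eta}+10\eta T+3~.
\end{align}
In particular, $\eta=\sqrt{c_k/T}$ and $\zeta=1/T$ give $\E R_k=O(\sqrt{kT\log N})$.
\end{thm}
\begin{proof}
The time bound is Lemma~\ref{lem:time} with $K=m=\kappa N$.

Let $\lambda=\ln(2/\delta)$. By \eqref{eq:PQ}, we have $\E[\ell_t(a_t)\mid\cH_t]\le\ip{P_s}{G_t}+1/T$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\lambda}$,
\[
\sum_t\ell_t(a_t)\le\sum_t\ip{P_s}{G_t}+1+\sqrt{T\lambda/2}~.
\]
Also $\ip{E_\phi}{G_t}=\ell_t(\phi(i_t))$ and $\ip{P_s}{G_t\circ G_t}\le1$. On this event, Lemma~\ref{lem:hedge} gives, for all $\phi$,
\begin{align}\label{eq:Afull}
A(\phi)\le\frac{c(\phi)}{\eta}+\frac{\eta T}{2}+1+\sqrt{T\lambda/2}~.
\end{align}
The rows of $P_s+\tau_s$ sum to at most two, so $\Lambda\le2\eta T$ by Lemma~\ref{lem:drift}. By Lemma~\ref{lem:walk}, with probability at least $1-e^{-\lambda}-\zeta$, for all $\phi$,
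\begin{align}\label{eq:Dfull}
D(\phi)\le2+8\eta T+\sqrt{2T(c(\phi)+\lambda)}~.
\end{align}
To obtain \eqref{eq:thmfull}, add \eqref{eq:Afull} and \eqref{eq:Dfull} and use
\[
\sqrt{T\lambda/2}\le\frac\lambda\eta+\frac{\eta T}{8}~,\qquad\sqrt{2T(c(\phi)+\lambda)}\le\frac{c(\phi)+\lambda}{\eta}+\frac{\eta T}{2}~.
\]
The algorithm does not depend on $\delta$, and $0\le R_k\le T$. Integrating the tail bound gives $\E R_k=O(c_k/\eta+\eta T+1+\zeta T)$, which proves the last claim.
\end{proof}

\subsection{Bandit Feedback}
We need a matrix form of the concentration lemma of Neu~\cite{neu15}, and we include its short proof.

\begin{lem}\label{lem:ix}
Let $G_t$ be given by \eqref{eq:Gbandit}, and let $C_t\in[0,1]^{N\times N}$ be $\cH_t$-measurable. For $y>0$, with probability at least $1-e^{-y}$,
\begin{align}
\sum_{t=1}^T\ip{C_t}{G_t}\le\sum_{t=1}^T\sum_{j=1}^NC_t(i_t,j)\ell_t(j)+\frac y\eta~.
\end{align}
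\end{lem}
\begin{proof}
Fix $t$, and write $q_j=Q_s(i_t,j)$ and $v_j=\eta C_t(i_t,j)\ell_t(j)\in[0,\eta]$. If $a_t=j$, then
\[
\eta\ip{C_t}{G_t}=\frac{v_j}{q_j+\eta}\le\frac{v_j}{q_j+v_j}\le\ln\Big(1+\frac{v_j}{q_j}\Big)~,
\]
where the last step uses $z/(1+z)\le\ln(1+z)$. Therefore
\[
\E\big[e^{\eta\ip{C_t}{G_t}}\mid\cH_t\big]\le1+\sum_jv_j\le e^{\sum_jv_j}~.
\]
So the product over $t$ of $\exp\big(\eta\ip{C_t}{G_t}-\eta\sum_jC_t(i_t,j)\ell_t(j)\big)$ has expectation at most one. The claim follows from Markov's inequality.
\end{proof}

\begin{thm}\label{thm:bandit}
Let Assumption~\ref{asm:adv} hold with $1\le B\le N$. Run ARBH with \eqref{eq:Gbandit}, \eqref{eq:parbandit} and $1/T\le\eta\le1/N$. Every batch takes time $O(\kappa\sqrt{NB}\log N)$, which is $\tO(\sqrt{N/B})$ per round. For $\delta\in(0,1)$, with probability at least $1-\delta-\zeta$, every $\phi$ satisfies
\begin{align}\label{eq:thmbandit}
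R(\phi)\le\frac{3c(\phi)+9\ln(5/\delta)}{\eta}+12N\eta T+2~.
\end{align}
In particular, if $T\geq Nc_k$, then $\eta=\sqrt{c_k/(NT)}$ and $\zeta=1/T$ give $\E R_k=O(\sqrt{kNT\log N})$.
\end{thm}
For $T<Nc_k$, the last bound holds for any algorithm, because $R_k\le T$.
\begin{proof}
We have $B\le K$ and $m\ge NK/(2B)$. Thus $\kappa^2N^2/m\le2\kappa\sqrt{NB}$, and Lemma~\ref{lem:time} gives the time bound.

Since $\eta\ge1/T$, \eqref{eq:PQ} implies $P_s\le Q_s+\eta\one\le P_s+2\eta\one$ entrywise. Also $\ell_t(a_t)=\ip{Q_s+\eta\one}{G_t}$. Hence
\begin{align}\label{eq:basic}
\ip{P_s}{G_t}\le1~,\qquad\ell_t(a_t)\le\ip{P_s}{G_t}+2\eta\ip{\one}{G_t}~.
\end{align}
For $t\in I_s$, define
\[
M_t=\frac1B\sum_{t'\in I_s,\;t'<t}P_s\circ G_{t'}~.
\]
This matrix is nonnegative and $\cH_t$-measurable. By \eqref{eq:basic}, its entries sum to at most one, and $\ip{P_s}{G_t\circ G_t}\le\ip{\one}{G_t}$. Expanding the square gives
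\begin{align}\label{eq:square}
\ip{P_s}{H_s\circ H_s}\le\sum_{t\in I_s}\big[\ip{\one}{G_t}+2B\ip{M_t}{G_t}\big]~.
\end{align}

Let $\lambda=\ln(5/\delta)$. Apply Lemma~\ref{lem:ix} with $y=\lambda$ to each of the sequences $\one$, $M_t$ and $\tau_s$. Apply it with $y=c(\phi)+\lambda$ to each $E_\phi$. By \eqref{eq:prior}, with probability at least $1-4e^{-\lambda}$,
\begin{align}
&\sum_t\ip{\one}{G_t}\le NT+\frac\lambda\eta~,\qquad\sum_t\ip{M_t}{G_t}\le T+\frac\lambda\eta~,\qquad\sum_t\ip{\tau_s}{G_t}\le T+\frac\lambda\eta~,\label{eq:three}\\
&\sum_t\ip{E_\phi}{G_t}\le\sum_t\ell_t(\phi(i_t))+\frac{c(\phi)+\lambda}{\eta}\qquad\text{for all }\phi~.\label{eq:comp}
\end{align}
With probability at least $1-\delta-\zeta$, these inequalities hold together with \eqref{eq:walk}. We work on this event.

Combining \eqref{eq:basic}, Lemma~\ref{lem:hedge}, \eqref{eq:square} and \eqref{eq:comp}, we obtain
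\begin{align}
A(\phi)&\le\frac{2c(\phi)+\lambda}{\eta}+\frac{5\eta}{2}\sum_t\ip{\one}{G_t}+\eta B\sum_t\ip{M_t}{G_t}\nonumber\\
&\le\frac{2c(\phi)+\lambda}{\eta}+\frac72N\eta T+\Big(N+\frac52\Big)\lambda~,\label{eq:Abandit}
\end{align}
where the second line uses \eqref{eq:three} and $B\le N$.

Lemma~\ref{lem:drift}, \eqref{eq:basic} and \eqref{eq:three} give $\Lambda\le2\eta T+\lambda$. Since $Bm/K\le N$ and $B\le N$, \eqref{eq:walk} yields
\begin{align}
D(\phi)&\le2+4N(2\eta T+\lambda)+\sqrt{2NT(c(\phi)+\lambda)}\nonumber\\
&\le2+\frac{17}{2}N\eta T+4N\lambda+\frac{c(\phi)+\lambda}{\eta}~.\label{eq:Dbandit}
\end{align}
Add \eqref{eq:Abandit} and \eqref{eq:Dbandit}, and use $5N+\frac52\le7N\le7/\eta$. This proves \eqref{eq:thmbandit}.

If $T\ge Nc_k$, the stated step size lies in $[1/T,1/N]$. The bound on $\E R_k$ follows by integrating the tail, as in Theorem~\ref{thm:full}.
\end{proof}

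The fast solver is needed only for long horizons. Suppose the anchor is never refreshed, and take $K=\lceil1/\eta\rceil$ with full information or $K=\lceil1/(N\eta)\rceil$ with bandit feedback. By the second part of Lemma~\ref{lem:walk}, \eqref{eq:Dfull} and \eqref{eq:Dbandit} still hold, and so do both regret bounds. For swap regret, this variant takes $O(N\log N)$ time per round with full information when $T\le N^3$. With bandit feedback and $B=N$, it takes $O(\log N)$ amortized time when $T\le N^4$.

For arbitrary $T$, one may also implement \textsc{Stat} by Gaussian elimination, which corresponds to $\kappa=O(\sqrt N)$. Both theorems then give subquadratic time per round without Fact~\ref{fact:solver}.

\subsection{Correlated Equilibria}
\begin{thm}\label{thm:ce}
Let $\epsilon,\delta\in(0,1)$, $\bar c=c_N+3\ln(10n/\delta)$ and $T=\lceil289N\bar c/\epsilon^2\rceil$. Suppose that each of $n$ players independently runs bandit ARBH with $B=N$, $\eta=\sqrt{\bar c/(NT)}$ and $\zeta=\delta/(2n)$, observing only its own realized losses. With probability at least $1-\delta$, the uniform distribution over the $T$ played profiles is an $\epsilon$-correlated equilibrium. The total time of each player is $N^2\epsilon^{-2}\log^{O(1)}\big(nN/(\epsilon\delta)\big)$.
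\end{thm}
\begin{proof}
Fix a player. During a batch, the actions of each opponent depend only on that opponent's state at the start of the batch and on its own random draws. We may therefore generate all these actions when the batch begins. They determine the loss vectors of the fixed player for the batch, so Assumption~\ref{asm:adv} holds with $B=N$.

Since $T\ge N\bar c$, the step size lies in $[1/T,1/N]$. Apply Theorem~\ref{thm:bandit} with $\delta/(2n)$ in place of $\delta$. With probability at least $1-\delta/n$,
\[
R_N\le\frac{3\bar c}{\eta}+12N\eta T+2=15\sqrt{\bar cNT}+2\le17\sqrt{\bar cNT}\le\epsilon T~.
\]
The gain of the player from applying $\phi$ under the empirical distribution is $R(\phi)/T$. A union bound over the players proves the first claim. Each player spends $O(N^2+\kappa T\log N)$ time, which proves the second.
\end{proof}

For two players, this is $\tO(\epsilon^{-2})$ times the size of the payoff matrices.

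\section{Conclusions}\label{sec:conclusion}
ARBH updates one random row per round and replaces the fixed point by a short walk from a periodically refreshed anchor. Up to polylogarithmic factors, it minimizes internal and swap regret at the cost per round of Hedge with full information. With bandit feedback it matches the cost of Exp3, both against oblivious adversaries and in self-play.

Two questions remain. We do not know whether the $\tO(\sqrt N)$ time for bandit feedback against a fully adaptive adversary can be made polylogarithmic. We also do not know whether nearly linear time is possible when the learner must write out a mixed strategy and show it to the adversary before the loss is chosen.

\end{document}
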